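\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mmid}{;\,}
\newcommand{\st}{\ \ \mbox{subject to}\ \ }
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Contractibility in absolute value linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The feasible set of an absolute value linear program, described by $Ax-D|x|\leq b$ with $D\geq0$, may be disconnected or have holes. We determine the pairs $(A,D)$ for which it is empty or contractible for every right-hand side~$b$. This happens if and only if all matrices in the relative interior of the interval matrix $[A-D,A+D]$ have the same positive circuits. The condition is co-NP-complete to check. For bounded nondegenerate systems it already follows from connectedness for every~$b$, and neither of the two assumptions can be dropped. Although the programs satisfying the condition are nonconvex in general, they keep much of the theory of linear programming. We prove for them a Farkas lemma, a Helly theorem and strong duality, and we solve them in expected subexponential time.
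\end{abstract}

\section{Introduction}

Hlad\'{\i}k and Hartman~\cite{HH}, following Mangasarian~\cite{Man}, studied linear programs with absolute values in the constraints. They examined when the feasible set is bounded, nonempty or integral for every right-hand side. Its topology is less understood: they gave a sufficient condition for connectedness of a single instance and left a characterization open. We ask a different question, which does not seem to have been raised. \emph{Which constraint matrices give, as in linear programming, an empty or contractible feasible set for every right-hand side?}

\paragraph{Notation}
For a matrix $M$, the symbols $M_{i*}$, $M_{*j}$ and $M_I$ stand for a row, a column and the submatrix of rows indexed by~$I$. We write $e$ for the all-ones vector and $e_j$ for the unit vectors. Inequalities, including the strict ones, absolute values and signs are entrywise, with $\sgn(0)=1$. A \emph{circuit} of $M$ always means a positive circuit, that is, an inclusion-minimal support of a nonzero vector in the cone
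$$
C(M)\coloneqq\{y\geq0\mmid M^Ty=0\}.
$$

\paragraph{Circuit stability}
Let $A,D\in\R^{m\times n}$ with $D\geq0$. We consider the problem
\begin{align}\label{avlp}
f^*=\max\ c^Tx \st F(x)\coloneqq Ax-D|x|\leq b
\end{align}
and denote its feasible set by $\M(b)$. The interval matrix $[A\pm D]=\{\tilde A\mmid |\tilde A-A|\leq D\}$ has the relative interior
$$
\A\coloneqq\{\tilde A\mmid |\tilde A-A|\leq\tau D\mbox{ for some }\tau\in[0,1)\}.
$$
We call the pair $(A,D)$, or the system $F(x)\leq b$, \emph{circuit stable} if all matrices in $\A$ have the same circuits. We call problem \eqref{avlp} circuit stable if this holds for the \emph{extended system} $F(x)\leq b$, $-c^Tx\leq -t$. Neither notion depends on $b$ or~$t$.

Our main result, Theorem~\ref{thmMain}, states that every nonempty $\M(b)$ is contractible if and only if $(A,D)$ is circuit stable. It requires no further assumption on the data.

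\paragraph{Roadmap}
Section~\ref{sBasic} turns circuit stability into a counting condition and determines its complexity. Section~\ref{sSolv} derives a theorem of the alternative, strong duality and an algorithm. The main result is proved in Section~\ref{sContr}. Section~\ref{sConn} shows that for bounded nondegenerate data, circuit stability also characterizes connectedness for every~$b$ and uniqueness of local optima.

\subsection{Motivation and related work}

\paragraph{Absolute value equations}
Hlad\'{\i}k~\cite{Hla23} investigated the matrices for which the solution set of $Ax+|x|=b$ is finite, bounded or convex for every~$b$. Sengar, Kumar and Deepmala~\cite{SKD} recently described connectedness of one instance by a graph on the orthants. They also obtained a sufficient condition for all $b$ from a theorem of Jones and Gowda~\cite{JG} on $P_0$-matrices. These results concern square systems of equations, and they do not characterize connectedness or contractibility for all~$b$.

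\paragraph{Basis stability}
Problem \eqref{avlp} reduces to $2^\ell$ linear programs, where $\ell$ counts the nonzero columns of~$D$. It reduces to a single one if some basis $B$ is optimal for all matrices in $[A\pm D]$; see~\cite[Sects.~2 and~6]{HH}. In that case $f^*$ is the minimum of $c^Tx$ under the reversed inequalities $F_B(x)\geq b_B$ \cite[Sect.~3]{Hla25}. Reversing the active constraints is an old device of reverse convex programming~\cite{Uei}. Under circuit stability, the optimal basis may vary with the matrix, yet a formula of this kind survives. For general problems, \cite{Man} provides weak duality, and the dual in \cite{HH} is a max-min problem over $[A\pm D]$. In our dual, each feasible point bounds $f^*$ from above and there is no gap.

\paragraph{Sign solvability}
A circuit shared by a whole family of matrices is familiar from the $S$-matrices of qualitative matrix theory~\cite{KLM}, where the family is a sign pattern class. Circuit stability asks that all circuits be shared throughout~$\A$.

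\section{Basic properties}\label{sBasic}

For $s\in\R^n$ put $A(s)\coloneqq A-D\diag(s)$. We have $F(x)=A(\sgn(x))x\leq\tilde Ax$ for each $\tilde A\in[A\pm D]$, and therefore
\begin{align}\label{eqUnion}
\M(b)=\bigcup_{\sigma\in\{\pm1\}^n}P_\sigma(b),\qquad
P_\sigma(b)\coloneqq\{x\mmid A(\sigma)x\leq b\}.
\end{align}
Since $D\geq0$, we also have
\begin{align}\label{eqSuper}
F(x+z)\geq F(x)+F(z),\qquad F(\lambda x)=\lambda F(x)\ \mbox{ for }\lambda\geq0.
\end{align}

We use the following standard facts on circuits. They are the supports of the extreme rays of $C(M)$, so the support of any vector in $C(M)$ is a union of circuits. A set $I$ is a circuit if and only if $M_I$ has rank $|I|-1$ and $M_I^Ty=0$ for some $y>0$. If $I$ is a circuit of all matrices in a convergent sequence, then $I$ contains a circuit of the limit.

\paragraph{Balanced sets}
A nonempty set $I\subseteq\{1,\dots,m\}$ is \emph{balanced} if it is the support of a vector $y$ such that
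\begin{align}\label{eqBal}
|A^Ty|\leq\tau D^Ty,\quad y\geq0\qquad\mbox{for some }\tau\in[0,1).
\end{align}
Condition \eqref{eqBal} holds if $y\in C(\tilde A)$ for some $\tilde A\in\A$. Conversely, it implies $y\in C(A(s))$ for some $s\in(-1,1)^n$. A similar system appears in the study of KKT points in \cite[Thm.~3]{HH}.

Let $W_I\subseteq\R^n$ be spanned by the rows of $A_I$ and by the vectors $e_j$ such that $D_{ij}>0$ for some $i\in I$. Put $r(I)\coloneqq\dim W_I$. The space $W_I$ does not change if $A$ is replaced by any $\tilde A\in[A\pm D]$ or by any $A(s)$. Its orthogonal complement is
$$
W_I^\perp=\{z\mmid A_Iz=0,\ D_I|z|=0\},
$$
and $F_I(x+z)=F_I(x)$ for all $z\in W_I^\perp$.

\begin{proposition}\label{propChar}
The following statements are equivalent:
\begin{enumerate}[(i)]
\item $(A,D)$ is circuit stable;
\item $|I|>r(I)$ for every balanced set $I$;
\item $|I|>r(I)$ for every inclusion-minimal balanced set $I$.
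\end{enumerate}
\end{proposition}

\begin{proof}
``(i)$\Rightarrow$(ii).''
Let $I$ be a circuit of $\tilde A\in\A$. We claim that the rows of $\tilde A_I$ span~$W_I$. Otherwise there are $i\in I$ and $j$ such that $D_{ij}>0$ and $e_j$ lies outside the row space of $\tilde A_I$. The rows indexed by $I\setminus\{i\}$ are a basis of this row space. Hence a small change of $\tilde A_{ij}$ makes the rows in $I$ independent, contrary to~(i). A balanced set $I$ is a union of circuits of one matrix $\tilde A\in\A$. Thus the rows of $\tilde A_I$ span $W_I$ and are dependent, which gives $|I|>r(I)$.

``(ii)$\Rightarrow$(iii).'' This is a special case.

``(iii)$\Rightarrow$(i).''
Let $I$ be a minimal balanced set, and let $\A'$ consist of the matrices in $\A$ of which $I$ is a circuit. By minimality of $I$, the set $\A'$ is nonempty and closed in~$\A$. If $\tilde A\in\A'$, then $\tilde A_I$ has rank $|I|-1\geq r(I)$. Its rows are thus the vertices of a full-dimensional simplex in $W_I$ with the origin in its interior. This persists under small perturbations within $W_I$, so $\A'$ is open in~$\A$. As $\A$ is convex, $\A'=\A$. Every circuit of a matrix in $\A$ contains a minimal balanced set, and so it equals that set.
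\end{proof}

For $D>0$, condition (ii) simply says that each solution of $|A^Ty|<D^Ty$, $y\geq0$, has at least $n+1$ positive entries.

\begin{example}
Suppose that $m\geq n$ and that any $n$ rows of any matrix in $\A$ are independent. Then $(A,D)$ is circuit stable by (ii). This covers a generic $A$ with a small~$D$. It also covers the system
$$
3x_1-e^T|x|\leq b_1,\quad 3x_2-e^T|x|\leq b_2,\quad -3x_1-3x_2-e^T|x|\leq b_3
$$
in the plane. Here $\M(e)$ is not convex, as it contains $(1,\pm1)^T$ but not $(1,0)^T$.
\end{example}

\begin{example}\label{exGame}
Consider a turn-based stochastic game with $N$ states and discount factor $\gamma\in[0,1)$. State $i$ has two actions, with rewards $g_i^\pm$ and transition probability vectors $p_i^\pm$. Put $q_i^\pm(v)\coloneqq g_i^\pm+\gamma (p_i^\pm)^Tv-v_i$. The value vector is the fixed point of a monotone contraction~\cite{Sha}. Hence it is the least $v$ such that $\max(q_i^+(v),q_i^-(v))\leq0$ in the states of the maximizer and $\min(q_i^+(v),q_i^-(v))\leq0$ in those of the minimizer. As in \cite[Thm.~2]{HH}, write each of the latter conditions with a new variable $w_i$ as
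$$
q_i^+(v)+w_i-|w_i|\leq0,\quad q_i^-(v)-w_i-|w_i|\leq0,
$$
and maximize $-e^Tv$.

This problem is circuit stable. Let $(y^+,y^-,y_0)\neq0$ solve \eqref{eqBal} for the extended system, where $y_0$ belongs to the objective. The columns of $v$ give $y_i^++y_i^-\geq y_0$ for all $i$, and their sum gives $Ny_0=(1-\gamma)e^T(y^++y^-)$. Hence $y_0>0$. The column of $w_i$ gives $|y_i^+-y_i^-|\leq\tau(y_i^++y_i^-)$, so both multipliers are positive in each state of the minimizer. The support is therefore larger than the number of variables.
\end{example}

\paragraph{Complexity}
Condition (ii) resembles nondegeneracy of a linear program, which is hard to check~\cite{CKM}. The same difficulty appears here with a single absolute value.

\begin{proposition}\label{propNP}
For rational data, checking circuit stability is co-NP-complete, even if $D$ has only one nonzero column.
\end{proposition}

\begin{proof}
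A balanced set with $|I|\leq r(I)$ certifies the negative answer. Whether a given $I$ is balanced is decided by a system of linear equations and strict linear inequalities.

For hardness, let $a\in\mathbb{Z}^n$ be positive. It is NP-complete to decide whether $a^T\sigma=0$ for some $\sigma\in\{\pm1\}^n$. Put $w_j\coloneqq x_j$ for $j<n$ and $w_n\coloneqq-x_1-\dots-x_{n-1}$, and consider the $2n$ inequalities
\begin{align}\label{sysNP}
w_j\pm a_jx_n-\tfrac{1}{2n}|x_n|\leq b_j^\pm,\quad j=1,\dots,n.
\end{align}
Up to scaling, the nonzero vectors of $C(A(s))$ are the solutions of
\begin{align}\label{sysNPdual}
y^++y^-=e,\quad a^T(y^+-y^-)=s_n/2,\quad y^+,y^-\geq0.
\end{align}
So each balanced set satisfies $|I|\geq n=r(I)$. Equality means that $y^+-y^-$ is a sign vector $\sigma$ with $|a^T\sigma|<1/2$, that is, with $a^T\sigma=0$.
\end{proof}

\section{Solvability and duality}\label{sSolv}

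We first record a consequence of Motzkin's transposition theorem, valid for any $(A,D)$.

\begin{observation}\label{obsMotz}
Let $\tau\geq0$. If $A_Iz-\tau D_I|z|>b_I$ is unsolvable, then there is $y\geq0$ with support in $I$ such that $e^Ty=1$, $|A^Ty|\leq\tau D^Ty$ and $b^Ty\geq0$.
\end{observation}

Indeed, the linear system $(A-\tau D)_Iu-(A+\tau D)_Iv>b_I$, $u,v\geq0$, is then unsolvable, since a solution would give the solution $z=u-v$. The vector $y$ solves its alternative.

\paragraph{Changing one sign}
Let $(A,D)$ be circuit stable, suppose that $A$ has a circuit, and fix~$b$. For $s\in(-1,1)^n$ and a circuit $I$, let $y^I(s)$ be the vector in $C(A(s))$ with support $I$ and $e^Ty^I(s)=1$. By LP duality,
\begin{align}\label{lpNu}
\nu(s)\coloneqq\min\{t\mmid A(s)x\leq b+te\}=\max_I\ -b^Ty^I(s).
\end{align}
Let $K(s)$ be the union of the circuits attaining the maximum. The rows in $K(s)$ are active at every optimal $(x,t)$. By strict complementarity, some optimal $(x,t)$ has no other active row. Fix $\tau\in(0,1)$ and compare sign vectors lexicographically by
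$$
\varphi(\sigma)\coloneqq\big(\nu(\tau\sigma),\,|K(\tau\sigma)|\big).
$$

\begin{proposition}\label{propLoc}
Let $S\subseteq\{1,\dots,n\}$ and $\sigma\in\{\pm1\}^n$. Suppose that no change of a single sign $\sigma_j$, $j\in S$, decreases~$\varphi$. Then
$$
-b^Ty^I(s)\geq\nu(\tau\sigma)
$$
for every circuit $I\subseteq K(\tau\sigma)$ and every $s\in[-\tau,\tau]^n$ that agrees with $\tau\sigma$ outside~$S$. Moreover, $\sigma$ minimizes $\varphi$ among the sign vectors that agree with it outside~$S$.
\end{proposition}

\begin{proof}
Write $K=K(\tau\sigma)$, and take an optimal $(x,t)$ for $\tau\sigma$ whose set of active rows is~$K$. Suppose that $D_{ij}\sigma_jx_j<0$ for some $i\in K$ and $j\in S$. Changing $\sigma_j$ adds $2\tau\sigma_jx_jD_{*j}\leq0$ to $A(\tau\sigma)x$. So $(x,t)$ stays feasible, and its active rows now form a proper subset of~$K$. Either $\nu$ decreases, or $(x,t)$ stays optimal and $|K|$ decreases. Both cases contradict the assumption.

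Therefore $D_{ij}(\tau\sigma_j-s_j)x_j\geq0$ for all $i\in K$ and all~$j$, whence
$$
A(s)_Kx\geq A(\tau\sigma)_Kx=b_K+te.
$$
Multiplying by $y^I(s)$ gives $0\geq b^Ty^I(s)+t$. In particular $\nu(s)\geq\nu(\tau\sigma)$, and equality implies $K(s)\supseteq K$.
\end{proof}

\paragraph{Solvability}
For a circuit stable system, one point violating all inequalities of a circuit is a certificate of infeasibility, and such a certificate always exists.

\begin{theorem}\label{thmAlt}
Let $(A,D)$ be circuit stable. Then $\M(b)=\emptyset$ if and only if there are a circuit $I$ of $A$ and a point $z$ such that $A_Iz-D_I|z|>b_I$.
\end{theorem}

\begin{proof}
``If.''
Suppose that $x\in\M(b)$. We have $|z|-|x|=\diag(s)(z-x)$ for some $s\in[-1,1]^n$, so
$$
A(s)_I(z-x)=F_I(z)-F_I(x)>0.
$$
Then $A(\tau s)_I(z-x)>0$ for some $\tau\in(0,1)$. This is impossible, since $I$ is a circuit of $A(\tau s)$.

``Only if.''
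The system $Ax\leq b$ is unsolvable, so $A$ has a circuit. An unsolvable system of linear inequalities stays unsolvable under small changes of its right-hand side. By \eqref{eqUnion}, there is thus $\eta>0$ with $\M(b+\eta e)=\emptyset$. Hence $\nu(s)>\eta$ for all $s\in(-1,1)^n$.

For each $\tau\in(0,1)$, apply Proposition~\ref{propLoc} to a minimizer of $\varphi$ and $S=\{1,\dots,n\}$. We obtain a circuit $I$ such that
\begin{align}\label{eqNeg}
b^Ty^I(s)<-\eta
\end{align}
for all $s\in[-\tau,\tau]^n$. There are finitely many circuits, so one circuit $I$ satisfies \eqref{eqNeg} on the whole of $(-1,1)^n$.

Suppose that $F_I(z)>b_I$ is unsolvable, and take $y$ from Observation~\ref{obsMotz} with $\tau=1$. For $\lambda\in(0,1)$, the vector $y^\lambda\coloneqq(1-\lambda)y+\lambda y^I(0)$ has support $I$, and $(1-\lambda)y\leq\tau' y^\lambda$ for some $\tau'<1$. Thus
$$
|A^Ty^\lambda|=(1-\lambda)|A^Ty|\leq(1-\lambda)D^Ty\leq\tau'D^Ty^\lambda.
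$$
It follows that $y^\lambda=y^I(s)$ for some $s\in(-1,1)^n$. Letting $\lambda\to0$ in \eqref{eqNeg} gives $b^Ty\leq-\eta$, a contradiction.
\end{proof}

\begin{corollary}
A circuit stable system is solvable if each of its subsystems with at most $n+1$ inequalities is solvable.
\end{corollary}

This fails badly in general. The $2^n$ inequalities $\sigma^Tx-e^T|x|\leq-1$, $\sigma\in\{\pm1\}^n$, have no common solution, while $x=\sigma$ violates only the one indexed by~$\sigma$.

\paragraph{Duality}
Applying Theorem~\ref{thmAlt} to the extended system yields a dual problem. We put $\inf\emptyset=\infty$.

\begin{corollary}
If problem \eqref{avlp} is circuit stable and feasible, then
$$
f^*=\inf\ c^Tz\st A^Ty=c,\ \ y\geq0,\ \ F_i(z)>b_i\mbox{ whenever }y_i>0.
$$
\end{corollary}

\begin{proof}
By \eqref{eqUnion}, a finite $f^*$ is attained. So $f^*<t$ if and only if the extended system is unsolvable, that is, the inequalities violated by some $z$ contain a circuit of its matrix. Since $\M(b)\neq\emptyset$, such a circuit must use the row $-c^T$. It therefore exists if and only if $c^Tz<t$ and $c^T$ is a nonnegative combination of the rows $A_{i*}$ with $F_i(z)>b_i$.
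\end{proof}

\paragraph{A subexponential algorithm}
Proposition~\ref{propLoc} allows us to search the sign vectors by the Random-Facet rule of Kalai~\cite{Kal} and Matou\v{s}ek, Sharir and Welzl~\cite{MSW}. Its analysis on cubes is due to Ludwig~\cite{Lud} and G\"artner~\cite{Gar}. We repeat the analysis because $\varphi$ may have ties.

\begin{theorem}\label{thmAlg}
Let the data be rational, and let $D$ have $\ell$ nonzero columns. For a circuit stable system, one can find a solution or decide that none exists in expected time $\exp(2\sqrt\ell)$ times a polynomial in the input size. The same bound applies to solving a circuit stable problem~\eqref{avlp}.
\end{theorem}

\begin{proof}
If $A$ has no circuit, then $Ax\leq b$ is solvable and we are done. Assume that it has one. By the standard size bounds \cite[Ch.~10]{Sch}, we can compute an integer $Q\geq2$ of polynomial size with the following property: for each sign vector $\sigma$, if $P_\sigma(b+e/Q)\neq\emptyset$, then $P_\sigma(b)$ contains a point with $D|x|\leq Qe$. Put $\tau\coloneqq1-Q^{-2}$.

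If $\M(b)\neq\emptyset$, such a point shows that $\nu(\tau\sigma)\leq1/Q$ for some~$\sigma$. Conversely, let $\nu(\tau\sigma)\leq1/Q$ and let $x$ be optimal in \eqref{lpNu}. Then $F(x)\leq b+e/Q$, so $P_{\sgn(x)}(b)$ is nonempty, and linear programming finds a point in it. Hence it suffices to minimize $\varphi$, which can be evaluated by $m+1$ linear programs.

We define a procedure $\mathrm{Min}(S,\sigma)$ that minimizes $\varphi$ on the face consisting of the sign vectors that agree with $\sigma$ outside~$S$:
\begin{enumerate}
\item If $S=\emptyset$, return $\sigma$. Otherwise choose $j\in S$ uniformly at random.
\item Compute $\sigma'\coloneqq\mathrm{Min}(S\setminus\{j\},\sigma)$, and obtain $\sigma''$ by changing the $j$th sign of $\sigma'$.
\item If $\varphi(\sigma'')\geq\varphi(\sigma')$, return $\sigma'$. Otherwise \emph{pivot}, that is, return $\mathrm{Min}(S\setminus\{j\},\sigma'')$.
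\end{enumerate}
Correctness follows by induction from Proposition~\ref{propLoc}. We start with the $\ell$ nonzero columns of $D$ as~$S$, so the number of calls is at most $(\ell+1)$ times one plus the number of pivots.

Call $j\in S$ \emph{free} if the face contains some $\omega$ with $\omega_j\neq\sigma_j$ and $\varphi(\omega)<\varphi(\sigma)$. Let $j_1,\dots,j_k$ be the free indices. Let $\mu_i$ be the minimum of $\varphi(\omega)$ on the face subject to $\omega_{j_i}=\sigma_{j_i}$, and order the indices so that $\mu_1\geq\dots\geq\mu_k$. An index that is not free is not free in the recursive calls either, and choosing it causes no pivot in step~3. If $j_l$ is chosen, then the first call has at most $k-1$ free indices. If a pivot follows, then $\varphi(\sigma'')<\mu_i$ for all $i\leq l$, so the second call has at most $k-l$ free indices. By induction on $|S|$, the expected number of pivots is at most $T_k-1$, where
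$$
T_0=1,\qquad T_k=T_{k-1}+\frac1k\sum_{i=0}^{k-1}T_i.
$$
This recurrence has the solution $T_k=\sum_{i=0}^k\binom{k}{i}/i!\leq\sum_{i}k^i/(i!)^2\leq\exp(2\sqrt k)$.

Finally, by \eqref{eqUnion}, a finite $f^*$ is a rational number of polynomial size. Binary search over $t$ in the extended system thus detects unboundedness, or finds $f^*$ and an optimum, with polynomially many feasibility tests.
\end{proof}

We claim no improvement for the games of Example~\ref{exGame}; a quasipolynomial algorithm has been announced even for their mean-payoff version~\cite{OAI}.

\section{Contractibility}\label{sContr}

Finitely many convex polyhedra are subcomplexes of a common triangulation of~$\R^n$. Hence the following standard facts apply to finite unions of convex polyhedra. The first two are in~\cite{Hat}, and the third is the functorial nerve theorem~\cite{BKRR}.
\begin{enumerate}
\item[(T1)] If $X$, $Y$ and $X\cap Y$ are contractible, then so is $X\cup Y$.
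\item[(T2)] If $X\neq\emptyset$ and every continuous map from a sphere of any dimension $d\geq0$ to $X$ is null-homotopic, then $X$ is contractible.
\item[(T3)] Let $X_k\subseteq Y_k$, $k=1,\dots,N$, be convex polyhedra. Suppose that a subfamily of the $X_k$ has a common point whenever the corresponding subfamily of the $Y_k$ has one. Then the inclusion $\bigcup_kX_k\subseteq\bigcup_kY_k$ is a homotopy equivalence.
\end{enumerate}

\begin{theorem}\label{thmMain}
The set $\M(b)$ is empty or contractible for every $b\in\R^m$ if and only if $(A,D)$ is circuit stable. Moreover, if $I$ is a minimal balanced set with $d\coloneqq r(I)-|I|\geq0$, then some nonempty $\M(b)$ has nonzero reduced homology in dimension~$d$.
\end{theorem}

\begin{proof}
``If.''
We use induction on the number of nonzero columns of $D$, for all $m$ at once. For $D=0$ the set is convex. Otherwise take a column $D_{*j}\neq0$ and let $D'$ arise from $D$ by setting it to zero. For $\tau\in(0,1)$, put $A^\pm\coloneqq A\pm\tau D_{*j}e_j^T\in\A$. Consider the system of $2m$ inequalities
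\begin{align}\label{sysDouble}
A^+x-D'|x|\leq b',\qquad A^-x-D'|x|\leq b',
\end{align}
where $b'$ is arbitrary. Let $\M^+$ and $\M^-$ be the solution sets of its two halves.

We claim that \eqref{sysDouble} is circuit stable. Let $(y^+,y^-)\neq0$ solve \eqref{eqBal} for this system. Denote its support by $\hat I$ and the support of $y\coloneqq y^++y^-$ by~$I$. The $j$th column gives
$$
|(A^Ty)_j|=\tau|D_{*j}^T(y^+-y^-)|\leq\tau(D^Ty)_j.
$$
The conditions in the other columns are those of \eqref{eqBal} for~$y$. So $I$ is balanced for $(A,D)$. The space associated with $\hat I$ lies in $W_I$, and $|\hat I|\geq|I|>r(I)$. Proposition~\ref{propChar} proves the claim, and it applies to both halves as well. By induction, each of $\M^+$, $\M^-$ and $\M^+\cap\M^-$ is empty or contractible.

Suppose that $\M^+\cap\M^-=\emptyset$. By Theorem~\ref{thmAlt}, some $z$ violates all inequalities in a circuit $\hat I$ of \eqref{sysDouble}. The corresponding set $I$ is balanced, so it contains a circuit, which is common to $A^+$ and~$A^-$. If $z_j\geq0$, then $A^+z\geq A^-z$. Thus $z$ violates all inequalities of the first half indexed by $I$, and $\M^+=\emptyset$ by Theorem~\ref{thmAlt}. If $z_j<0$, we get $\M^-=\emptyset$ in the same way. Together with (T1), this shows that
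\begin{align}\label{eqShrunk}
\M^+\cup\M^-=\{x\mmid F(x)+(1-\tau)D_{*j}|x_j|\leq b'\}
\end{align}
is always empty or contractible.

Now let $\M(b)\neq\emptyset$ and put $b'\coloneqq b+\eta e$. For a small $\eta>0$, the polyhedra $P_\sigma(b)\subseteq P_\sigma(b')$ satisfy the assumption of (T3). So the inclusion $\M(b)\subseteq\M(b')$ is a homotopy equivalence. A map from a sphere to $\M(b)$ has a compact image, which lies in the set \eqref{eqShrunk} when $\tau$ is close to~$1$. That set is a contractible subset of $\M(b')$. The map is therefore null-homotopic in $\M(b')$, and hence in $\M(b)$. It remains to apply (T2).

``Only if.''
By Proposition~\ref{propChar}, it suffices to prove the second statement. By minimality, $I$ is a circuit of $A(s)$ for some $s\in(-1,1)^n$. Put $M\coloneqq A(s)_I$ and $L\coloneqq\ker M\supseteq W_I^\perp$, and take $y>0$ with $M^Ty=0$. The space $L\cap W_I$ has dimension $d+1$. Let $\Sigma$ be its unit sphere. The inclusion $\Sigma\subseteq L\setminus W_I^\perp$ is a homotopy equivalence.

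Fix $\tau_0$ with $\|s\|_\infty<\tau_0<1$. For $\tau\in[\tau_0,1)$ put
$$
F^\tau(x)\coloneqq Ax-\tau D|x|,\qquad U^\tau\coloneqq\{x\mmid F^\tau_I(x)<0\}.
$$
The maps $F^\tau$ satisfy \eqref{eqSuper}. The sets $U^\tau$ are open, increase with $\tau$, and have the union $\{x\mmid F_I(x)<0\}$. No proper subset of $I$ is balanced, so Observation~\ref{obsMotz} provides vectors $v^i=v^i(\tau)$, $i\in I$, such that
\begin{align}\label{eqV}
F^\tau_l(v^i)>0\quad\mbox{for all }l\in I\setminus\{i\}.
\end{align}

First, we construct a continuous map $R^\tau\colon\R^n\to L$ that is the identity on $L$ and sends $U^\tau$ into $L\setminus W_I^\perp$. Let $V$ be the square matrix with columns $Mv^i$. Since $Mx\geq F_I^\tau(x)$, its off-diagonal entries are positive. Also $y^TV=0$. Apply Perron's theorem to $V$ shifted by a large multiple of the identity. It shows that the kernel of $V$ is spanned by a positive vector. The range of $V$ is then $y^\perp$, which contains the range of~$M$. Hence for each $x$ there is a unique $\mu(x)$ with
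$$
V\mu(x)=Mx,\qquad \min_i\mu_i(x)=0,
$$
and $\mu(x)$ depends continuously on~$x$. Define $R^\tau(x)\coloneqq x-\sum_i\mu_i(x)v^i\in L$. This is the identity on~$L$. Suppose that $R^\tau(x)\in W_I^\perp$, and take $l$ with $\mu_l(x)=0$. By \eqref{eqSuper} and \eqref{eqV},
$$
F_l^\tau(x)=F^\tau_l\Big(\sum_{i\neq l}\mu_i(x)v^i\Big)\geq\sum_{i\neq l}\mu_i(x)F_l^\tau(v^i)\geq0.
$$
So $x\notin U^\tau$, as required.

Second, we push $\Sigma$ into $U^{\tau_0}$. Write $G=F^{\tau_0}$ and $u^i=v^i(\tau_0)$. For $x\in\Sigma$ we have
$$
g(x)\coloneqq-G_I(x)=D_I\big(\tau_0|x|-\diag(s)x\big)\geq0.
$$
Further, $g(x)\neq0$, since otherwise $D_I|x|=0$ and $A_Ix=Mx=0$, that is, $x\in W_I^\perp$. Put $h_\eps(x)\coloneqq x-\eps\sum_ig_i(x)u^i$. Choose $\eps_0>0$ with $\eps_0|G_l(u^l)|<1$ for all $l\in I$. For $0<\eps\leq\eps_0$ and $l\in I$, relations \eqref{eqSuper} and \eqref{eqV} yield
$$
G_l(h_\eps(x))\leq-\big(1+\eps G_l(u^l)\big)g_l(x)-\eps\sum_{i\neq l}G_l(u^i)g_i(x)<0.
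$$
Thus $h_\eps(\Sigma)\subseteq U^{\tau_0}$. Put $h\coloneqq h_{\eps_0}$. For every $\tau\in[\tau_0,1)$, the maps $R^\tau\circ h_\eps$, $0\leq\eps\leq\eps_0$, form a homotopy in $L\setminus W_I^\perp$ from the inclusion of $\Sigma$ to $R^\tau\circ h$. Hence the $d$-cycle given by $h$ is not a boundary in any~$U^\tau$.

Finally, put $b_i\coloneqq\max_{x\in\Sigma}F_i(h(x))$ for $i=1,\dots,m$. Then $h(\Sigma)\subseteq\M(b)$, and $b_I<0$ because $F\leq G$. Any singular chain in $\M(b)$ has compact support, so it lies in some~$U^\tau$. The cycle is therefore not a boundary in $\M(b)$.
\end{proof}

\section{Connectedness}\label{sConn}

Connectedness is much weaker than contractibility for a single set. When required for all right-hand sides, the two properties coincide for almost all bounded systems. Recall that all sets $\M(b)$ are bounded if and only if $\M(0)=\{0\}$ \cite[Obs.~2]{HH}.

\paragraph{Nondegenerate systems}
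We say that $A(s)$ is \emph{nondegenerate} if each of its circuits satisfies $|I|>r(I)$. For instance, this holds if $m\geq n$ and any $n$ rows of $A(s)$ are independent.

\begin{observation}
For any $(A,D)$, the matrix $A(s)$ is nondegenerate for almost all $s\in\R^n$. In particular, $A-D$ is nondegenerate after almost any positive scaling of the columns of~$D$.
\end{observation}

\begin{proof}
Let $I$ be a circuit of $A(s)$ with $|I|\leq r(I)$. Then for some $j$ the $j$th column of $D_I$ is nonzero and $e_j$ is outside the row space of $A(s)_I$. That column is outside the column space of $A(s)_I$, since this space is orthogonal to a positive vector. Changing $s_j$ is thus a rank-one update that raises the rank to~$|I|$. So $s$ is a root of a minor of $A(\cdot)$ that is not the zero polynomial.
\end{proof}

\begin{theorem}\label{thmConn}
Suppose that $\M(0)=\{0\}$ and that $A(\sigma)$ is nondegenerate for at least one $\sigma\in\{\pm1\}^n$. Then every nonempty $\M(b)$ is connected if and only if $(A,D)$ is circuit stable.
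\end{theorem}

\begin{proof}
``If.'' This follows from Theorem~\ref{thmMain}.

``Only if.''
Let $\mathcal{C}$ be the family of circuits of $A(\sigma)$. We first show that each $I\in\mathcal{C}$ is a circuit of every $\tilde A\in\A$. By nondegeneracy, $r(I)=|I|-1$ and $\ker A(\sigma)_I=W_I^\perp$. The set
$$
X\coloneqq\{x\mmid F_I(x)\leq F_I(\sigma)\}
$$
is an increasing union of sets $\M(b)$, so it is connected. Near the point $\sigma$, it is described by $A(\sigma)_I(x-\sigma)\leq0$. Since $I$ is a circuit, these inequalities force $x-\sigma\in W_I^\perp$. The set $X$ is invariant under translations by $W_I^\perp$, so $\sigma+W_I^\perp$ is both open and closed in~$X$. Hence $X=\sigma+W_I^\perp$.

Let $\tilde A\in\A$, $\tilde A_Iz\leq0$ and $i\in I$. If $D_{i*}|z|>0$, then $F_i(z)<\tilde A_{i*}z\leq0$, and \eqref{eqSuper} gives $F_i(\sigma+tz)\leq tF_i(z)-F_i(-\sigma)\to-\infty$ as $t\to\infty$. If $D_{i*}|z|=0$, then $F_i(\sigma+tz)=F_i(\sigma)+t\tilde A_{i*}z$. So $\sigma+tz\in X$ for large $t$, whence $z\in W_I^\perp$. This shows that $\tilde A_I$ has kernel $W_I^\perp$ and thus rank $|I|-1$. It also shows that $\tilde A_Iz\leq0$ implies $\tilde A_Iz=0$. By Stiemke's theorem, $\tilde A_I^Ty=0$ for some $y>0$. Hence $I$ is a circuit of $\tilde A$. Its normalized vector $y^I(\tilde A)$ is unique, and so continuous in~$\tilde A$.

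It remains to exclude other circuits. Let $\A'$ consist of the matrices in $\A$ having no circuit outside~$\mathcal{C}$. Suppose that matrices $A^k\in\A$ with a common circuit $J$ converge to $A(\sigma)$ or to a member of~$\A'$. Then $J$ contains a member of $\mathcal{C}$, and by minimality $J\in\mathcal{C}$. Hence $\A'$ contains all matrices of $\A$ near $A(\sigma)$, and it is open in~$\A$.

We show that $\A'$ is closed in $\A$. Since $P_\sigma(0)=\{0\}$, the matrix $A(\sigma)$ has rank $n$ and $\mathcal{C}$ covers all its rows. By the first part, every $\tilde A\in\A$ then has rank $n$ and $C(\tilde A)$ contains a positive vector. Let $A^k\in\A'$ converge to $\tilde A\in\A$, and let $0<y\in C(\tilde A)$. As the rank is constant, the orthogonal projections of $y$ onto $\ker(A^k)^T$ converge to~$y$. For large $k$ they are positive, so they are nonnegative combinations of the vectors $y^I(A^k)$, $I\in\mathcal{C}$, with bounded coefficients. In the limit, $y$ lies in the cone generated by the vectors $y^I(\tilde A)$. Positive vectors are dense in $C(\tilde A)$, so this cone is all of $C(\tilde A)$. Thus $\tilde A\in\A'$, and we conclude that $\A'=\A$.
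\end{proof}

\begin{example}\label{exSharp}
Neither assumption can be omitted. The single inequality $-|x_1|-|x_2|\leq b$ is nondegenerate and always describes a connected set, which has a hole for $b<0$. For a bounded example, consider
\begin{align*}
x_3+x_1&\leq b_1, & x_3-x_1&\leq b_2, & -x_3-|x_1|&\leq b_3,\\
-x_3+x_2&\leq b_4, & -x_3-x_2&\leq b_5, & x_3-|x_2|&\leq b_6.
\end{align*}
Here $\M(0)=\{0\}$. For $b=(1,1,-1,0,0,0)^T$ we obtain the closed polygonal curve $|x_1|+|x_2|=1$, $x_3=|x_2|$, which is not contractible.

Yet every nonempty $\M(b)$ is connected. In the $(x_1,x_3)$-plane, the first line describes the union of two convex sets $X_1,X_2$, obtained by replacing $|x_1|$ with $\pm x_1$. Each nonempty $X_k$ contains the point at which the first two inequalities are active, and $x_3$ ranges over $(-\infty,\alpha]$ on it, where $\alpha=(b_1+b_2)/2$. Similarly, the second line gives $Y_1,Y_2$, and the nonempty ones have the range $[\beta,\infty)$ and a common point at height $\beta=-(b_4+b_5)/2$. The set $\M(b)$ is the union of the convex sets $Z_{kl}$ given by $(x_1,x_3)\in X_k$ and $(x_2,x_3)\in Y_l$. Now $Z_{kl}\neq\emptyset$ if and only if $X_k,Y_l\neq\emptyset$ and $\beta\leq\alpha$. Nonempty sets $Z_{1l},Z_{2l}$ meet at height $\alpha$, and nonempty sets $Z_{k1},Z_{k2}$ meet at height~$\beta$.
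\end{example}

\paragraph{Complexity}
If $D$ has one nonzero column, connectedness of a given $\M(b)$ is decided by three linear programs. Quantifying over $b$ makes the question hard.

\begin{corollary}
It is co-NP-hard to decide whether every nonempty $\M(b)$ is connected, even if $\M(0)=\{0\}$ and $D$ has only one nonzero column.
\end{corollary}

\begin{proof}
For $b=0$, summing the inequalities \eqref{sysNP} with the sign of $x_n$ gives $(e^Ta-\frac12)|x_n|\leq0$. So $x_n=0$, and then $w=0$ and $x=0$. For $s=e$, no solution of \eqref{sysNPdual} has only $n$ positive entries, as $a$ is integral. Hence $A-D$ is nondegenerate, and Theorem~\ref{thmConn} applies to the instances of Proposition~\ref{propNP}.
\end{proof}

\paragraph{Local optima}
For data in general position, circuit stability describes exactly when local optimization suffices to single out one point.

\begin{corollary}
Suppose that $x=0$ is the only solution of $F(x)\leq0$, $c^Tx\geq0$. Suppose also that for each $\sigma\in\{\pm1\}^n$, any $n$ vectors chosen from $c^T$ and the rows of $A(\sigma)$ are independent. Then \eqref{avlp} has at most one local optimum for every $b$ if and only if it is circuit stable.
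\end{corollary}

\begin{proof}
``If.''
Let $x$ be a local optimum. It maximizes the objective on each $P_\sigma(b)$ containing it. It is the only maximizer there, since every dual solution has at least $n$ positive entries. So $x$ is an isolated point of $\{x'\in\M(b)\mmid c^Tx'\geq c^Tx\}$. By Theorem~\ref{thmMain} this set is connected, so it equals $\{x\}$. Thus $x$ is the unique global optimum.

``Only if.''
If the problem is not circuit stable, then by Theorem~\ref{thmConn} some set $\{x\in\M(b)\mmid c^Tx\geq t\}$ is disconnected. It has finitely many components, and they are compact. Maximizing $c^Tx$ over two of them gives two local optima of~\eqref{avlp}.
\end{proof}

\section{Conclusion}

We showed that the feasible sets of absolute value linear programs are empty or contractible for all right-hand sides exactly when the data are circuit stable. The same condition gives short certificates of infeasibility and a dual problem without a gap, and it lowers the factor $2^\ell$ of the orthant decomposition to $\exp(2\sqrt\ell)$. For bounded nondegenerate systems, a hole for one right-hand side forces a disconnected feasible set for another.

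Two questions are not settled here:
\begin{itemize}
\item \emph{Connectedness for every $b$ without the assumptions of Theorem~\ref{thmConn}.}

By Example~\ref{exSharp}, this class is strictly larger than the circuit stable one.
\item \emph{Polynomial solvability of circuit stable problems.}

By Theorem~\ref{thmAlt}, both feasibility and infeasibility have short certificates on this class. It would be interesting to know whether the recent methods for stochastic games extend to it.
\end{itemize}

\end{document}
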